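\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Ps}{\mathcal P_s}
\newcommand{\rd}{\rho_{\mathrm{det}}}
\newcommand{\rr}{\rho_{\mathrm{rand}}}
\newcommand{\rb}{\rho_{\mathrm{Bayes}}}

\title{The Memory Cost of Superprediction:\\
A Square-Root Law and a Threshold at $\log_2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory is needed to compete, under zero--one loss,
with every primitive-recursive predictor that retains $s(n)$ bits after
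$n$ observations. The bound $s$ is any sufficiently regular unbounded
sublinear function. For a master with deterministic state transitions
and $\kappa s(n)$ bits of memory, the optimal regret per symbol is
$\Theta(\kappa^{-1/2})$. Thus no constant multiple of the experts'
memory suffices for universality, whereas any computable factor tending
to infinity does. Storing a block of raw observations is optimal up to a
constant.

Randomized masters exhibit a sharp threshold. If
$s(n)\geq(1+\varepsilon)\log_2n$, the square-root law persists. It holds
against masters of unlimited computational power, and already for a
finite family of primitive-recursive stochastic sources. If
$s(n)\leq(1-\varepsilon)\log_2n$, then $4s(n)$ bits suffice for Bayes
optimality, and the regret on individual sequences falls to
$O(1/\kappa)$. If $s(n)=o(\log n)$, then $4s(n)$ bits suffice for
sublinear regret on every individual sequence. All the lower bounds are
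unconditional.
\end{abstract}

\begin{IEEEkeywords}
Universal prediction, individual sequences, prediction with expert
advice, space-bounded computation, primitive recursive functions.
\end{IEEEkeywords}

\section{Introduction}

In the individual-sequence approach of Ziv and Lempel~\cite{ZL}, a
universal scheme is compared with a class of machines of limited
resources, while the scheme itself is left unrestricted. The predictors
of Feder, Merhav, and Gutman~\cite{FMG}, for example, match every
finite-state machine but have unboundedly many states; see
also~\cite{MF}. Ziv and Merhav~\cite{ZM} allowed the reference class to
grow with the horizon. Leshem~\cite{Leshem} recently enlarged it to all
primitive-recursive (PR) forecasters. He constructed a computable
\emph{superpredictor} with $O(\sqrt N)$ regret against each of them, and
showed by diagonalization that no superpredictor is itself PR. He
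proposed explicitly time- or space-bounded experts as a way of bringing
computational complexity into these guarantees.

For space-bounded experts, the basic question is how much more memory the
master needs than the predictors it must match. Diagonalization says
little about this. The expert that contradicts a master uses as much
memory as the master, so it leaves the reference class as soon as the
master has the larger budget. There are also reasons to expect a
constant factor to suffice. Each expert is a fixed program, and the
guarantee is asymptotic. The master therefore has unlimited time to try
the experts one after another and keep the best.

The obstacle is that an expert has a state. A master that has not been
simulating an expert does not know this state, and must recover it from
later observations. We find the cost of this recovery.

Memory limits on the master have been studied in two other settings. The
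first goes back to Hellman and Cover~\cite{HC} and is surveyed
in~\cite{BOS}. There, Meron and Feder~\cite{Meron} and Dar and
Feder~\cite{Dar} bounded the regret of finite-state masters against
constant or fixed-order Markov predictors. The second is the streaming
experts problem of Srinivas, Woodruff, Xu, and Zhou~\cite{SWXZ}. Peng
and Zhang~\cite{PZ} and Peng and Rubinstein~\cite{PR} showed that a
randomized master can have sublinear regret with far less memory than
the number of experts; polylogarithmic memory suffices~\cite{PR}.
Woodruff, Zhang, and Zhou~\cite{WZZ} proved lower bounds for
deterministic masters. In that problem the experts' advice is supplied
free of charge, so that a fixed finite set of experts needs only a few
counters. Here the master sees only the sequence, and a fixed finite set
of experts already gives our lower bounds.

The memory--sample lower bounds of Raz~\cite{Raz} are also related. They
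concern a fixed hidden parameter. For $d$-bit parities observed with bias
$\eta$, Garg, Kothari, Liu, and Raz~\cite{GKLR} proved that learning
requires $\Omega(d^2/\eta)$ bits of memory or exponentially many
samples. A tight result for prediction requires dependence $1/\eta^2$ on
the bias, with a constant fraction of the symbols carrying signal. We
obtain both by letting the hidden parameter move.

We give the experts $s(n)$ bits and the master $\kappa s(n)$ bits, and
prove the following.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item For masters with deterministic transitions, the optimal regret per
symbol is $\Theta(\kappa^{-1/2})$. The constants do not depend on $s$.
\item If $s(n)\geq(1+\varepsilon)\log_2n$, the same order holds for
randomized masters. There are $O(\kappa/\varepsilon)$ explicit PR
sources, each with a Bayes rule of memory $s$, such that every master
stays bounded away from the Bayes error on one of them. The
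corresponding coding redundancy has order $1/\kappa$.
\item The threshold is sharp, including its leading constant. If
$s(n)\leq(1-\varepsilon)\log_2n$, a randomized master with $4s(n)$ bits
is Bayes optimal for every source whose Bayes rule is in the class. On
individual sequences, regret $12/\kappa$ is achievable.
\item If $s(n)=o(\log n)$, a randomized master with $4s(n)$ bits has
sublinear regret on every individual sequence.
\end{enumerate}

Several ingredients come from earlier work. The hard sources refresh
their state with a public random string that is too long to store, as in
bounded-storage cryptography~\cite{Maurer,DM}. They do so in place, by
Feistel rounds~\cite{LR}, and we measure the master's knowledge by smooth
min-entropy~\cite{RW}. Our randomized masters draw and evict candidates,
as in~\cite{PZ,PR}. One of them chooses a random time scale, a device
from selective prediction~\cite{Drucker,QV}.

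Section~\ref{sec:model} defines the model and states the main theorem.
Section~\ref{sec:upper} gives the general upper bound.
Section~\ref{sec:sources} constructs the hard sources, and
Section~\ref{sec:lower} derives the lower bounds.
Section~\ref{sec:below} treats memory below the threshold, and
Section~\ref{sec:scope} lists what remains open.

\section{Space-Bounded Prediction}
\label{sec:model}

Sequences are binary, $X=X_0X_1\cdots$. Logarithms without a subscript
are natural.

\subsection{Machines and the reference class}

\begin{definition}[Predictors with bounded memory]
A \emph{deterministic machine with memory $M$} has a state
$Z_n\in\bits^{M(n)}$ at time $n$, initially all zeros. It predicts $1$
with probability $q_n=g(n,Z_n)$, and then moves to
$Z_{n+1}=f(n,Z_n,X_n)$. In a \emph{randomized} machine, $Z_{n+1}$ is
drawn from a distribution determined by $(n,Z_n,X_n)$. The cumulative
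loss of a machine $Q$ is
\[
 L_N(Q,X):=\E\sum_{n<N}|q_n-X_n|,
\]
where the expectation is over the transitions, with $X$ fixed.
\end{definition}

As in the streaming model, we charge only for the information carried
from one round to the next, and the time $n$ is available for free. The
word ``deterministic'' refers to the transitions; the prediction may
always be randomized.

\begin{definition}[The reference class]
A \emph{memory bound} is a nondecreasing unbounded PR function
$s(n)=o(n)$ such that $s(n')/s(n)\to1$ whenever $n\to\infty$ and
$n'/n\to1$. The class $\Ps$ consists of the deterministic machines with
memory $s$ for which $f$ and $g$ are PR and $g$ is $\bits$-valued.
\end{definition}

Examples of memory bounds are the integer parts of $\log\log(n+3)$,
$\alpha\log_2(n+1)$, and $n^\beta$, for rational $\alpha>0$ and
$0<\beta<1$. Truncating or padding the values of $f$ and $g$ to the
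required lengths gives an effective enumeration of $\Ps$.

\subsection{Regret benchmarks and the main result}

For an integer $\kappa\geq1$, put
\[
 \rd(s,\kappa):=\inf_Q\ \sup_{P\in\Ps}\ \sup_X\ \limsup_{N\to\infty}
 \frac{L_N(Q,X)-L_N(P,X)}{N},
\]
where $Q$ ranges over deterministic machines with memory $\kappa s$.
Define $\rr(s,\kappa)$ in the same way for randomized machines. We do not
require $Q$ to be computable.

A predictor $P$ is a \emph{Bayes rule} for a source $\mu$ if it always
predicts a symbol of conditional probability at least $1/2$. Put
\[
 \rb(s,\kappa):=\inf_Q\ \sup_{(\mu,P)}\ \limsup_{N\to\infty}
 \frac{\E_\mu[L_N(Q,X)-L_N(P,X)]}{N},
\]
where $Q$ is randomized with memory $\kappa s$, and $P\in\Ps$ is a Bayes
rule for $\mu$. By Fatou's lemma, $0\leq\rb\leq\rr\leq\rd$.

\begin{theorem}[Memory cost of superprediction]
\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for
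every memory bound $s$, every integer $\kappa\geq4$, and every
$0<\varepsilon\leq1$.
\begin{enumerate}[label=(\roman*)]
\item $c/\sqrt\kappa\leq\rd(s,\kappa)\leq\sqrt{\log2/(2\kappa)}$.
\item If $s(n)\geq(1+\varepsilon)\log_2n$ for all large $n$, then
$\rb(s,\kappa)\geq c\,\varepsilon^2/\sqrt\kappa$.
\item If $s(n)\leq(1-\varepsilon)\log_2n$ for all large $n$, then
$\rb(s,\kappa)=0$ and $\rr(s,\kappa)\leq12/\kappa$.
\item If $s(n)=o(\log n)$, then $\rr(s,\kappa)=0$.
\end{enumerate}
Each upper bound is attained by a computable master.
\end{theorem}

Table~\ref{tab:main} summarizes the theorem.

\begin{table}[t]
\centering
\caption{Optimal regret per symbol for a master with $\kappa$ times the
experts' memory ($\kappa\geq4$, $\varepsilon$ fixed).}
\label{tab:main}
\begin{tabular}{@{}lccc@{}}
\hline
 & $s=o(\log n)$ & $s\leq(1-\varepsilon)\log_2n$
 & $s\geq(1+\varepsilon)\log_2n$\\
\hline
Deterministic master, individual sequences
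 & $\Theta(\kappa^{-1/2})$ & $\Theta(\kappa^{-1/2})$
 & $\Theta(\kappa^{-1/2})$\\
Randomized master, individual sequences
 & $0$ & $O(\kappa^{-1})$ & $\Theta(\kappa^{-1/2})$\\
Randomized master, stochastic sources
 & $0$ & $0$ & $\Theta(\kappa^{-1/2})$\\
\hline
\end{tabular}
\end{table}

\section{Universal Aggregation over Space-Bounded Experts}
\label{sec:upper}

The general upper bound is a direct application of exponential
weighting. Over $B$ rounds and $K$ experts, that method has regret at
most $\sqrt{(B/2)\log K}$~\cite[Thm.~2.2]{CBL}.

\begin{proposition}[Storing raw observations]
\label{prop:block}
There is a computable deterministic master with memory $\kappa s$ whose
asymptotic regret per symbol against $\Ps$ is at most
$\sqrt{\log2/(2\kappa)}$. If $M$ is computable and nondecreasing and
$M(n)/s(n)\to\infty$, there is such a master with memory $M$ and
sublinear regret.
\end{proposition}

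\begin{proof}
In the first case put $M=\kappa s$. Divide time into blocks, where a
block that starts at a large time $n$ has length
$B=\min\{M(n),\lceil\sqrt{ns(n)}\,\rceil\}$. The master stores the
symbols of the current block. From these it recomputes the
exponential-weights forecast over the first $s(n)$ members of $\Ps$,
each started at time $n$ in each of its $2^{s(n)}$ states.

A fixed $P\in\Ps$, in its true state, is among these experts in all late
blocks. The regret per symbol in such a block is at most
\[
 \sqrt{\frac{s(n)\log2+\log s(n)}{2B}} .
\]
The last, incomplete block has length $o(N)$. Both claims follow.
\end{proof}

\section{Sources with a Scrambled State}
\label{sec:sources}

The master of Proposition~\ref{prop:block} forgets everything at the end
of each block. We construct sources on which every master is forced to
do essentially the same. The source alternates between emitting a weak
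signal about its state and scrambling that state with public random
bits. An observer who knows the state exactly can follow the scrambling.
Partial knowledge is destroyed by it.

\subsection{The construction}

Fix $\kappa\geq1$ and an integer $m\geq13$, and put
\begin{equation}
 h=16\kappa m,\qquad t=12\kappa m,\qquad k=t(m-1),\qquad
 \eta=\frac1{\lceil4m\sqrt k\,\rceil}\geq\frac1{14m^2\sqrt\kappa}.
 \label{eq:parameters}
\end{equation}
The state $\theta$ consists of $m$ words of $\ell$ bits each, so it has
$d=m\ell$ bits. Below, ``large'' means large in terms of $\kappa$ and
$m$.

A \emph{signal} consists of $k$ successive copies of $\theta$, with each
bit flipped independently with probability $(1-\eta)/2$. Its length is
$B=kd$.

A \emph{scramble} consists of $m$ rounds. Let $\mathbb F$ be the field
with $2^{(m-1)\ell}$ elements, represented by the lexicographically first
irreducible binary polynomial of the right degree. In round $j$, the
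source emits a uniformly random \emph{key}
$u=(u_0,\ldots,u_{t-1})\in\mathbb F^t$. Let $w$ be the $j$th word of
$\theta$, and regard the other words together as an element
$x\in\mathbb F$. The round replaces $w$ by $w\oplus\varphi_u(x)$, where
\[
 \varphi_u(x):=\text{the first $\ell$ bits of }\sum_{i<t}u_ix^i .
\]
For each key this is a permutation of the states. Over a random key, the
values $\varphi_u(x)$, $x\in\mathbb F$, are uniform and $t$-wise
independent. A scramble has length $mt(m-1)\ell=kd$.

The map $u\mapsto\varphi_u(x)$ is linear over $\mathbb F_2$. Each key bit
can therefore be processed on arrival: if it is $1$, add to $w$ a vector
determined by $x$ and the position of the bit. Following a scramble thus
requires no memory beyond $\theta$.

Fix a large time $n_0$. For $1\leq i\leq h$, the source $\mu_i$ runs as
follows. We write $n_b$ for the starting time of block $b\geq1$, and put
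$\ell_b=\lfloor s(n_{b-1})/m\rfloor$, $d_b=m\ell_b$, and $B_b=kd_b$.
\begin{enumerate}
\item Emit $n_0$ fair bits.
\item Emit a \emph{header} of $h$ independent uniform strings
$\theta_1,\ldots,\theta_h$ of $d_1$ bits each. Set $\theta=\theta_i$.
\item In block $b=1,2,\ldots$, emit a signal, pad each word of $\theta$
with zeros to length $\ell_{b+1}$, and perform a scramble.
\end{enumerate}
Let $P_i$ be the predictor that maintains $\theta$, predicts the relevant
bit of $\theta$ during signals, and predicts $0$ at all other times. It
is PR and uses at most $s(n)$ bits at time $n$. Hence $P_i\in\Ps$, and
$P_i$ is a Bayes rule for $\mu_i$.

We have $n_{b+1}-n_b=O(s(n_b))=o(n_b)$. By the regularity of $s$, both
$\ell_{b+1}/\ell_b$ and $s(n_{b+1})/d_b$ tend to $1$ as
$n_{b-1}\to\infty$. We take $n_0$ so large that every $\ell_b$ is large
and
\begin{equation}
 \kappa s(n_{b+1})\leq\tfrac32\kappa d_b,\qquad
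 d_{b+1}-d_b\leq\tfrac12\ell_b\qquad(b\geq1).
 \label{eq:regular}
\end{equation}

\subsection{The information held by the master}

All random variables in this subsection have finite range.

\begin{definition}
Let $\theta\in\bits^d$ and $V$ be random variables. For $a\geq0$, let
$\Delta_a(\theta\mid V)$ be the least mass that must be removed from
their joint law so that the remaining measure $p$ satisfies
\begin{equation}
 \sum_v\max_yp(v,y)\leq2^{a-d}.
 \label{eq:flat}
\end{equation}
\end{definition}

Condition~\eqref{eq:flat} says that $p(v,y)\leq2^{a-d}\pi(v)$ for some
probability vector $\pi$. Informally, outside an event of probability
$\Delta_a(\theta\mid V)$, the variable $V$ reveals at most $a$ bits about
$\theta$. This is smooth conditional min-entropy~\cite{RW}, parametrized
by the number of bits revealed. The quantity $\Delta_a$ is nonincreasing
in $a$, and three further properties follow directly from the
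definition.
\begin{enumerate}[label=(D\arabic*)]
\item If $V'$ is a function of $V$ and independent randomness, then
$\Delta_a(\theta\mid V')\leq\Delta_a(\theta\mid V)$.
\item If $J$ takes at most $2^j$ values, then
$\Delta_{a+j}(\theta\mid V,J)\leq\Delta_a(\theta\mid V)$.
\item If $\theta'$ is $\theta$ with $j$ zeros inserted at fixed places,
then $\Delta_{a+j}(\theta'\mid V)\leq\Delta_a(\theta\mid V)$.
\end{enumerate}

The next three lemmas treat the header, the signal, and the scramble. In
each, $d=m\ell$ and $\ell$ is large.

\begin{lemma}[Header]
\label{lem:header}
Let $\theta_1,\ldots,\theta_h$ be independent and uniform on $\bits^d$,
and let $Z$ take at most $2^{2\kappa d}$ values. Then
$\Delta_{\ell-1}(\theta_i\mid Z)\leq1/4$ for some $i$.
\end{lemma}

\begin{proof}
By independence, $\sum_iI(\theta_i;Z)\leq H(Z)\leq2\kappa d$ bits. Choose
$i$ with $I(\theta_i;Z)\leq2\kappa d/h=\ell/8$. The information density
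$\iota=\log_2(2^d\,\Prob(\theta_i\mid Z))$ has mean $I(\theta_i;Z)$. Its
negative part has mean at most $\max_{0<x\leq1}x\log_2(1/x)<1$.
Therefore
\[
 \Prob(\iota>\ell-1)\leq\frac{\ell/8+1}{\ell-1}\leq\frac14 .
\]
Removing this event gives \eqref{eq:flat} with $a=\ell-1$.
\end{proof}

\begin{lemma}[Signal]
\label{lem:signal}
Let $O$ be a signal for $\theta$, with noise independent of
$(Z,\theta)$. Then
\begin{equation}
 \Delta_{2\ell}(\theta\mid Z,O)\leq\Delta_\ell(\theta\mid Z)+2^{-d}.
 \label{eq:signal}
\end{equation}
Suppose also that $\Delta_\ell(\theta\mid Z)\leq1/3$. Then any predictor
that is given $Z$ and reads $O$ sequentially has expected loss at least
$\eta B/8$ greater than that of predicting the bits of $\theta$.
\end{lemma}

\begin{proof}
Let $\xi_r=-1$ if the $r$th bit of the signal is flipped, and $\xi_r=1$
otherwise. Then
\[
 \Prob(O\mid\theta)=2^{-B}\prod_r(1+\eta\xi_r)
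 \leq2^{-B}\exp\Bigl(\eta\sum_r\xi_r\Bigr).
\]
The exponent has mean $\eta^2B\leq\ell/(16m)$. By Hoeffding's inequality,
it exceeds its mean by $\ell/2$ with probability at most
$\exp(-\ell^2/(8\eta^2B))\leq2^{-d}$. Outside this event,
$\Prob(O\mid\theta)\leq2^{\ell-B}$. A bound
$p(z,y)\leq2^{\ell-d}\pi(z)$ thus becomes
$p(z,o,y)\leq2^{2\ell-d}\pi(z)2^{-B}$, which proves~\eqref{eq:signal}.

Let $\widehat\theta\in\bits^d$ list the predictor's realized guesses
during one of the $k$ copies. It is a function of $(Z,O)$ and independent
randomness. A Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$
points. By \eqref{eq:signal} and (D1), the probability that
$\widehat\theta$ is within distance $d/4$ of $\theta$ is at most
\[
 \tfrac13+2^{-d}+2^{2\ell}e^{-m\ell/8}\leq\tfrac12,
\]
since $m/8>2\log2$. The expected distance is therefore at least $d/8$.
Each guess is made before the corresponding noise bit is drawn, so a
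guess that differs from the bit of $\theta$ has conditional excess loss
$\eta$. Summing over the $k$ copies gives $\eta B/8$.
\end{proof}

\begin{lemma}[Scramble]
\label{lem:scramble}
Let $\theta'$ be obtained from $\theta$ by a scramble whose keys are
independent of $(V_0,\theta)$. For $1\leq j\leq m$, let $V_j$ be a
function of $V_{j-1}$, the $j$th key, and independent randomness, taking
at most $2^{2\kappa d}$ values. Then
\[
 \Delta_m(\theta'\mid V_m)\leq\Delta_{3\ell}(\theta\mid V_0)
 +2^{-(m-6)\ell}.
\]
\end{lemma}

Thus a scramble reduces $3\ell$ bits of knowledge to a constant number of
bits. The additional failure probability is $2^{-(1-6/m)d}$. For large
$m$ its exponent is close to that of guessing $\theta$ outright, and this
is what yields the sharp threshold. The proof is in
Appendix~\ref{app:scramble}.

\section{Lower Bounds}
\label{sec:lower}

\subsection{Randomized masters above the threshold}

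\begin{theorem}[Failure of Bayes optimality]
\label{thm:stochastic}
Let $0<\varepsilon\leq1$, and suppose that
$s(n)\geq(1+\varepsilon)\log_2n$ for all large $n$. Take
$m=\lceil13/\varepsilon\rceil$ and $n_0$ sufficiently large. For every
randomized machine $Q$ with memory $\kappa s$, there is an $i\leq h$ such
that
\[
 \liminf_{N\to\infty}\frac{\E_{\mu_i}[L_N(Q,X)-L_N(P_i,X)]}{N}
 \geq\frac\eta{16}\geq\frac{c\,\varepsilon^2}{\sqrt\kappa}.
\]
\end{theorem}

\begin{proof}
The sources $\mu_1,\ldots,\mu_h$ agree until the end of the header. Apply
Lemma~\ref{lem:header} to the state $Z_{n_1}$ of $Q$, using
\eqref{eq:regular}, and work under the resulting source $\mu_i$. Let
$\theta^{(b)}$ be the state of the source at time $n_b$, and put
\[
 \gamma_b:=\Delta_{\ell_b}\bigl(\theta^{(b)}\mid Z_{n_b}\bigr).
\]
Then $\gamma_1\leq1/4$.

Consider block $b$. By \eqref{eq:signal} and (D1), the state $V_0$ of $Q$
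after the signal satisfies
$\Delta_{2\ell_b}(\theta^{(b)}\mid V_0)\leq\gamma_b+2^{-d_b}$. By (D3)
and \eqref{eq:regular}, the same bound holds for $\Delta_{3\ell_{b+1}}$
after padding. Apply Lemma~\ref{lem:scramble}, with $V_j$ the state of
$Q$ after the $j$th key. Since $m\leq\ell_{b+1}$, we obtain
\[
 \gamma_{b+1}\leq\gamma_b+2\cdot2^{-(m-6)\ell_b}.
\]
Now $\ell_b\geq s(n_{b-1})/m-1$, and the times $n_b$ are distinct. Hence
\[
 \sum_{b\geq1}2\cdot2^{-(m-6)\ell_b}
 \leq2^m\sum_{n\geq n_0}n^{-(1+\varepsilon)(1-6/m)}.
\]
Our choice of $m$ gives
$(1+\varepsilon)(1-6/m)\geq1+\varepsilon/13$. The sum is therefore at
most $1/12$ for large $n_0$, and $\gamma_b\leq1/3$ for all $b$. The choice
of $n_0$ does not depend on $Q$.

By Lemma~\ref{lem:signal}, the expected regret during signal $b$ is at
least $\eta B_b/8$. On fair bits, every predictor has expected loss
$1/2$. Block $b$ has length $(2+o(1))B_b=o(n_b)$, which gives the bound
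$\eta/16$. The last inequality follows from \eqref{eq:parameters}.
\end{proof}

\begin{remark}
The sources $\mu_i$ are nonhomogeneous hidden Markov sources with
rational PR parameters and at most $2^{s(n)}$ states at time $n$. Their
state is a function of the observed past. The unrestricted
superpredictor of~\cite{Leshem} has $O(\sqrt N)$ regret on each of them.
A master that simulates $P_1,\ldots,P_h$ side by side has sublinear
regret with memory $O(hs)$. For fixed $\varepsilon$, the theorem shows
that this much memory is necessary, up to a constant factor.
\end{remark}

The same sources settle the order of the coding redundancy. Say that a
source \emph{has memory $s$} if its conditional probabilities are the
rational outputs of a deterministic PR machine with memory $s$. The
\emph{redundancy} of a master is the upper limit of its expected excess
logarithmic loss per symbol.

\begin{corollary}[Logarithmic loss]
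Under the hypothesis of Theorem~\ref{thm:stochastic}, the optimal
worst-case redundancy of a master with memory $\kappa s$, over sources
with memory $s$, lies between $c'\varepsilon^4/\kappa$ and
$(\log2)/\kappa$. Here $c'>0$ is absolute.
\end{corollary}

\begin{proof}
For the upper bound, use the blocks of Proposition~\ref{prop:block} with
the uniform Bayesian mixture over the first $s(n)$ such machines and all
their states. The excess loss is at most $\log(s(n)2^{s(n)})$ per block
of length $\kappa s(n)$.

For the lower bound, threshold the master's forecasts at $1/2$ and apply
Theorem~\ref{thm:stochastic}. In expectation, at least a fraction
$1/16-o(1)$ of all rounds are signal rounds in which the thresholded
forecast differs from $P_i$. In each of these rounds, the forecast is at
least $\eta/2$ from the true probability. By Pinsker's inequality, the
redundancy is at least $\eta^2/32$.
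\end{proof}

\subsection{Deterministic masters at every memory bound}

When $s$ is small, the failure probabilities in the preceding proof are
not summable. Against a deterministic master, however, the sequence can
be chosen so that the failures never occur.

\begin{theorem}[Square-root law]
\label{thm:deterministic}
Let $s$ be any memory bound. Take $m=13$ and $n_0$ sufficiently large.
For every deterministic machine $Q$ with memory $\kappa s$, there are an
$i\leq h$ and a sequence $X$ such that
\[
 \liminf_{N\to\infty}\frac{L_N(Q,X)-L_N(P_i,X)}{N}
 \geq\frac\eta{32}\geq\frac{c}{\sqrt\kappa}.
\]
\end{theorem}

\begin{proof}
We use the following consequence of \eqref{eq:flat}. If $p$ gives mass at
least $\beta$ to a set of values of $V$, then for some $v$ in this set,
\begin{equation}
 \bigl|\{y:p(v,y)>0\}\bigr|\geq\beta\,2^{d-a}.
 \label{eq:support}
\end{equation}

Choose $i$ by Lemma~\ref{lem:header}, as before. Call a string of length
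$n_b$ \emph{good} if, in each block $b'<b$, the regret of $Q$ against
$P_i$ is at least $\eta B_{b'}/16$. We claim that for every $b$ there are
at least $2^{d_b-\ell_b}$ good strings of length $n_b$ that lead $Q$ to a
common state and lead $P_i$ to distinct states. For $b=1$, this follows
from Lemma~\ref{lem:header} and \eqref{eq:support} with $\beta=3/4$.

Assume the claim for $b$. Choose one of these strings uniformly at random
and extend it by one block of $\mu_i$. At the start of the block,
$\Delta_{\ell_b}(\theta^{(b)}\mid Z_{n_b})=0$. Let $J_0$ be the regret
during the signal and $J_j$ the regret during the $j$th key, each rounded
down to an integer. Each $J_j$ takes $O(B_b)$ values. Let $V_0$ consist
of $J_0$ and the state of $Q$ after the signal. For $j\geq1$, let $V_j$
consist of $J_0,\ldots,J_j$ and the state of $Q$ after the $j$th key.

Since $P_i$ predicts $0$ during the keys, $V_j$ is a function of
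$V_{j-1}$ and the $j$th key. By \eqref{eq:regular}, it takes at most
$2^{2\kappa d_{b+1}}$ values. The variable $J_0$ and the padding together
account for fewer than $\ell_b$ bits in (D2) and (D3). Hence
\eqref{eq:signal}, (D1)--(D3), and Lemma~\ref{lem:scramble} give
\begin{equation}
 \Delta_m\bigl(\theta^{(b+1)}\mid V_m\bigr)
 \leq2\cdot2^{-(m-6)\ell_b}\leq\frac\eta{100}.
 \label{eq:step}
\end{equation}

Put $J=J_0+\cdots+J_m$, which is a function of $V_m$. We have
$J\leq3B_b$, and Lemma~\ref{lem:signal} gives
$\E J\geq\eta B_b/8-m-1$. Therefore
$\Prob(J\geq\eta B_b/16)\geq\eta/50$. After the removal of mass in
\eqref{eq:step}, this event retains mass at least $\eta/100$. By
\eqref{eq:support}, some value of $V_m$ with $J\geq\eta B_b/16$ occurs
together with at least
\[
 \frac\eta{100}\,2^{d_{b+1}-m}\geq2^{d_{b+1}-\ell_{b+1}}
\]
values of $\theta^{(b+1)}$. Choosing one string for each such value
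proves the claim for $b+1$.

Good strings thus exist for every $b$, and their prefixes at block
boundaries are good. By K\"onig's lemma, some infinite sequence $X$ has
all these prefixes good. Since block $b$ has length
$(2+o(1))B_b=o(n_b)$, the bound follows.
\end{proof}

Together with Proposition~\ref{prop:block}, these two theorems prove
parts (i) and (ii) of Theorem~\ref{thm:main}.

\section{Randomized Aggregation Below the Threshold}
\label{sec:below}

Suppose now that $s(n)\leq(1-\varepsilon)\log_2n$ for all large $n$. We
may assume that $\varepsilon\leq1/10$ is rational. A randomized master
now has time to find an expert's state by guessing. It remains to decide
which guesses to keep.

Each master in this section works in epochs and starts afresh in each
one. For an epoch that begins at time $n$, write
\[
 s=s(n),\qquad K=2^{\lceil(1+\varepsilon)s\rceil}\leq2n^{1-\varepsilon^2}.
\]
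A \emph{candidate} is one of the first $s$ members of $\Ps$ together with
a current state. The master \emph{draws} a candidate by choosing both
uniformly at random, and then simulates it on the incoming symbols.

Every epoch will have length $o(n)$. A candidate therefore occupies
$(1+o(1))s$ bits throughout the epoch, and at any time there are at most
$K$ candidates. Fix $P\in\Ps$, and call $P$ in its true state the
\emph{target}. In all late epochs, each draw equals the target with
probability at least $1/K$, conditionally on $X$ and on all earlier
draws. A counter with at most $Ks^{O(1)}$ values occupies at most
$(1.1+o(1))s$ bits.

The master predicts $1/2$ until these memory estimates take effect. It
suffices to bound the regret per symbol in late epochs.

\subsection{Bayes optimality}

\begin{theorem}
\label{thm:bayes}
If $s(n)\leq(1-\varepsilon)\log_2n$ for all large $n$, then
$\rb(s,4)=0$, and a computable master attains this value.
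\end{theorem}

\begin{proof}
An epoch consists of $R=Ks$ windows of length $W=s^3$. Put
$\delta=s^{-1/2}$. The master draws an incumbent at the start of the
epoch and always follows the incumbent. At the start of each window it
draws a challenger. The challenger replaces the incumbent if it makes at
least $\delta W$ fewer errors in that window. This uses $(2+o(1))s$ bits.

Let the target be a Bayes rule for the source. Within a window, its
cumulative loss minus that of the challenger is a supermartingale with
increments in $[-1,1]$. By Azuma's inequality, the probability that some
challenger in the epoch beats the target by $\delta W$ is at most
$Re^{-s^2/2}=o(1)$. Outside this event, the target is never replaced once
it is the incumbent.

Call a window \emph{costly} if the incumbent makes at least $\delta W$
more errors than the target. Given $X$ and the earlier draws, this does
not depend on the current challenger. In a costly window, the target is
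drawn and installed with probability at least $1/K$. The expected number
of costly windows up to its first installation is therefore at most $K$.
The expected regret per symbol is at most $\delta+K/R+o(1)=o(1)$.
\end{proof}

\subsection{Individual sequences}

On an individual sequence the target may lose many windows, so the
preceding rule can discard it. We instead keep several candidates, and
retain each one as long as it improves on those before it by a prescribed
margin. The margins are the step sizes of the Frank--Wolfe
method~\cite{FW}.

\begin{theorem}
\label{thm:layers}
If $s(n)\leq(1-\varepsilon)\log_2n$ for all large $n$ and $\kappa\geq3$,
then $\rr(s,\kappa)\leq12/\kappa$, and a computable master attains this
bound.
\end{theorem}

\begin{proof}
\emph{The master.}
An epoch consists of $R=Ks$ windows of length $s$. The master has
$H=\lfloor\kappa/3\rfloor$ layers, each of which holds one candidate. Let
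$a_{i,r}$ be the average loss of the candidate of layer $i$ in window
$r$. Put
\[
 b_{0,r}=1,\qquad b_{i,r}=\min\{b_{i-1,r},a_{i,r}\},\qquad
 \delta_i=\frac2{i+1}.
\]
The \emph{credit} of layer $i$ is the sum of
$b_{i-1,r}-a_{i,r}-\delta_i$ over the windows since its candidate was
drawn. If the credit is negative at the end of a window, the layer draws
a new candidate. Otherwise it keeps the old one.

Within each window, the master uses exponential weights over its $H$
candidates. Its average loss in window $r$ is at most $b_{H,r}+o(1)$.
Each layer stores a candidate, a credit, and an error count for the
current window. These take fewer than $3s$ bits.

\emph{The gain of one layer.}
Fix $X$. Let $a^*_r$ be the target's average loss in window $r$, and put
\[
 e_i:=\frac1R\,\E\sum_{r=1}^R(b_{i,r}-a^*_r).
\]
Let $N_i$ count the windows after which layer $i$ keeps its candidate.
For each candidate these windows form an initial part of its tenure, at
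the end of which its credit is nonnegative. Since
$b_{i-1,r}-b_{i,r}=(b_{i-1,r}-a_{i,r})^+$, it follows that
\begin{equation}
 \sum_r(b_{i-1,r}-b_{i,r})\geq\delta_iN_i .
 \label{eq:gain}
\end{equation}

Condition on the draws of layers $1,\ldots,i-1$, which are unaffected by
layer $i$. Put $y_r=b_{i-1,r}-a^*_r-\delta_i\leq1$. Call window $r$
\emph{leading} if $y_r+\cdots+y_{r'}\geq0$ for all $r\leq r'\leq R$.
Scanning from the left partitions the epoch into single leading windows
and intervals of negative sum. Hence there are at least $\sum_ry_r$
leading windows.

If layer $i$ draws the target at the start of a leading window, it keeps
the target for the rest of the epoch. Thus, in expectation, at most $K$
leading windows begin with a draw. Every other leading window immediately
follows a window counted by $N_i$. Therefore
$\E N_i\geq R(e_{i-1}-\delta_i)-K$.

\emph{The recursion.}
Put $e'_i=e_i-K/R$. Combining the last bound with \eqref{eq:gain} gives
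\[
 e'_i\leq(1-\delta_i)e'_{i-1}+\delta_i^2 .
\]
As $\delta_1=1$, we have $e'_1\leq1$. If $e'_{i-1}\leq4/(i+1)$, then
$e'_i\leq4i/(i+1)^2\leq4/(i+2)$. Hence
$e_H\leq4/(H+2)+1/s\leq12/\kappa+o(1)$.
\end{proof}

\subsection{Sublogarithmic memory}

\begin{theorem}
\label{thm:sublog}
If $s(n)=o(\log n)$, there is a computable randomized master $Q$ with
memory $4s$ such that, for every $P\in\Ps$,
\[
 \sup_X\bigl(L_N(Q,X)-L_N(P,X)\bigr)\leq o(N).
\]
\end{theorem}

Here an epoch can contain an unbounded number of time scales, each more
than $K$ times longer than the one before. At most of these scales, the
target's error rate is nearly constant from one window to the next. The
master can then compare a single candidate with a numerical threshold.
Appendix~\ref{app:sublog} gives the proof, which completes the proof of
Theorem~\ref{thm:main}.

\section{Scope and Further Directions}
\label{sec:scope}

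One entry of Table~\ref{tab:main} is only an upper bound. For
$s(n)\sim\alpha\log_2n$ with $0<\alpha<1$, we do not know whether
$\rr(s,\kappa)$ is positive for every $\kappa$. A related question for
the streaming experts problem with logarithmic memory is raised
in~\cite{ACNS}. We also leave open the behavior of randomized masters
when $s(n)\sim\log_2n$, and the best constant in the square-root law.

Our upper bounds control retained memory, not running time or temporary
work space. The lower bounds hold whatever the master's time and work
space. They use primitive recursion only to place the hard predictors in
the reference class. The free clock matters for the exact location of the
threshold, since storing the time would itself take about $\log_2n$ bits.

For randomized masters, the sequence is fixed independently of the
master's transitions. Finally, the corresponding question for
time-bounded experts is not addressed by these methods.

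\section{Conclusions}

A deterministic master with $\kappa$ times the memory of its reference
class incurs regret of order $\kappa^{-1/2}$ per symbol. This holds
throughout the range between finite-state prediction and storage of the
whole past, and no summary of the observations improves on the raw data
by more than a constant factor. Randomization changes the answer when the
experts have fewer than $n^{1-\varepsilon}$ states, so that a lost state
can be found again by guessing. With more than $n^{1+\varepsilon}$
states, the square-root law holds even for randomized masters and
stochastic sources.

\appendices

\section{Proof of the Scrambling Lemma}
\label{app:scramble}

We use the following inequality of Bellare and
Rompel~\cite[Lem.~2.3]{BR}. Let $t\geq4$ be even, and let $Y$ be a sum of
$t$-wise independent random variables in $[0,1]$, with mean $\nu$. Then,
for $A>0$,
\begin{equation}
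 \Prob(|Y-\nu|\geq A)\leq8\left(\frac{t\nu+t^2}{A^2}\right)^{t/2}.
 \label{eq:BR}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:scramble}]
Remove mass $\Delta_{3\ell}(\theta\mid V_0)$ from the law of
$(V_0,\theta)$ to obtain a measure $p_0$ with
$p_0(v,y)\leq2^{3\ell-d}\pi_0(v)$. Let $p_j$ be the image of $p_0$ after
$j$ rounds. It is a measure on pairs consisting of a value of $V_j$ and a
state of the source.

Let $G_j(v'\mid v,u)$ be the law of $V_j$ given $V_{j-1}=v$ and key $u$.
Put $\pi_j(v')=\sum_v\pi_{j-1}(v)\,\E_uG_j(v'\mid v,u)$. Each key permutes
the states of the source, so by induction
\begin{equation}
 p_j(v,y)\leq2^{3\ell-d}\pi_j(v).
 \label{eq:density}
\end{equation}

Let $T_j$ be the Markov operator of an \emph{ideal} round. It updates $V$
as the real round does, but replaces the $j$th word of the state by an
independent uniform word. We claim that for every set $S$ of pairs,
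\begin{equation}
 p_j(S)\leq2\,(T_jp_{j-1})(S)+2^{5\ell-d+1}.
 \label{eq:round}
\end{equation}

Write a state as $(x,w)$, where $w$ is its $j$th word. For $v$ with
$\pi_{j-1}(v)>0$ and any $v'$, define
\[
 Y_{v,v'}(u):=\sum_{x\in\mathbb F}\ \frac{2^{d-4\ell}}{\pi_{j-1}(v)}
 \sum_wp_{j-1}(v,x,w)\,
 \mathbf 1\bigl\{(v',x,w\oplus\varphi_u(x))\in S\bigr\},
\]
and let $\nu_{v,v'}=\E_uY_{v,v'}(u)$. By \eqref{eq:density}, each term of
the sum over $x$ lies in $[0,1]$. In particular, $Y_{v,v'}\leq2^d$. The
term indexed by $x$ depends on $u$ only through $\varphi_u(x)$, so the
terms are $t$-wise independent. Since $\varphi_u(x)$ is uniform,
\begin{equation}
 p_j(S)-2(T_jp_{j-1})(S)
 =2^{4\ell-d}\sum_v\pi_{j-1}(v)\,\E_u\sum_{v'}G_j(v'\mid v,u)
 \bigl(Y_{v,v'}(u)-2\nu_{v,v'}\bigr).
 \label{eq:difference}
\end{equation}

Apply \eqref{eq:BR} with $\nu=\nu_{v,v'}$ and $A=\nu+2^\ell$. For large
$\ell$,
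\[
 \frac{t\nu+t^2}{A^2}\leq t2^{-\ell}+t^24^{-\ell}\leq2^{-\ell/2}.
\]
Hence $Y_{v,v'}-2\nu_{v,v'}\geq2^\ell$ with probability at most
$8\cdot2^{-t\ell/4}=8\cdot2^{-3\kappa d}$. There are at most
$2^{2\kappa d}$ values of $v'$. A union bound gives, for every $v$,
\[
 \E_u\max_{v'}\bigl(Y_{v,v'}(u)-2\nu_{v,v'}\bigr)
 \leq2^\ell+2^d\cdot8\cdot2^{-\kappa d}\leq2^{\ell+1}.
\]
Substitution in \eqref{eq:difference} proves \eqref{eq:round}.

Take $S$ to be the set where $p_j>2T_jp_{j-1}$. Then \eqref{eq:round}
shows that $p_j\leq2T_jp_{j-1}+r_j$ pointwise, for a nonnegative measure
$r_j$ of mass at most $2^{5\ell-d+1}$. The operators $T_j$ preserve order
and mass. Iterating, we obtain
\[
 p_m\leq2^m\,T_m\cdots T_1p_0+r,
\]
where $r\geq0$ has mass at most $2^{m+1+5\ell-d}\leq2^{-(m-6)\ell}$.

After $m$ ideal rounds, every word has been replaced by an independent
uniform word. Thus $(T_m\cdots T_1p_0)(v,y)=\sigma(v)2^{-d}$ for a
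measure $\sigma$ of mass at most $1$. Removing further mass at most
$2^{-(m-6)\ell}$ from $p_m$ leaves a measure bounded by
$2^{m-d}\sigma(v)$. This is \eqref{eq:flat} with $a=m$.
\end{proof}

\section{Proof of the Sublogarithmic Theorem}
\label{app:sublog}

\begin{proof}[Proof of Theorem~\ref{thm:sublog}]
We use the conventions of Section~\ref{sec:below} with
$\varepsilon=1/10$. For an epoch that begins at time $n$, let $q$ be the
largest integer with $q\leq s$ and $q^6s\leq\log_2n$. Then $q\to\infty$.
Put
\[
 \delta=1/q,\qquad w=q^5,\qquad D=2Kq,\qquad R=q^2D,\qquad
 W_j=wR^{j-1}.
\]
The epoch has length $W_{w+1}=2^{O(q^5s)}=n^{o(1)}$.

\emph{The master.}
At the start of the epoch, choose $j$ uniformly from $\{1,\ldots,w\}$.
Divide the epoch into \emph{stretches} of length $W_{j+1}$, each stretch
into $R$ windows of length $W_j$, and each window into $w$ equal cells.
Mark one uniformly random round in each cell. With the clock, this
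requires one bit of memory. The \emph{score} of a candidate in a window
is its average loss on the $w$ marked rounds.

At the start of each stretch, set a threshold $v=0$ and draw a candidate.
Always follow the current candidate. At the end of a window, discard the
candidate and draw a new one if its average score since it was drawn
exceeds $v$. After every $D$ discards, increase $v$ by $\delta$. No
discards occur when $v=1$, so a stretch has at most $qD=\delta R$
discards.

The master stores one candidate, the sum of its scores minus $v$ per
window, the number of discards, and $O(\log q)$ further bits. The total
is at most $(3.2+o(1))s$ bits.

\emph{Loss in terms of the threshold.}
Fix $X$. The candidate used in a window is independent of that window's
marks, so its expected score equals its expected average loss. Let
$v_{\mathrm{end}}$ be the final threshold of a stretch. If we omit the
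window in which a candidate is discarded, its average score is at most
$v_{\mathrm{end}}$. The omitted windows form a fraction at most $\delta$
of the stretch. Hence the master's expected average loss in the stretch
is at most
\begin{equation}
 \E v_{\mathrm{end}}+\delta .
 \label{eq:threshold}
\end{equation}

\emph{The final threshold.}
Let $\bar a$ be the target's average loss in the stretch, let
$a_1,\ldots,a_R$ be its scores, and put
\[
 U:=\frac1R\sum_{r=1}^R(a_r-\bar a)^2 .
\]
Call window $r$ \emph{bad} if the average of $a_r,\ldots,a_{r'}$ exceeds
$\bar a+\delta$ for some $r'\geq r$. Scanning from the left covers the bad
windows by disjoint intervals with average above $\bar a+\delta$. Such an
interval $I$ contributes at least $\delta^2|I|$ to $RU$. There are
therefore at most $RU/\delta^2$ bad windows, which is at most $D/2$ when
$U\leq\delta^4/2$.

Condition on $j$ and on the marks, and suppose that $U\leq\delta^4/2$.
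Let $v^*$ be the least multiple of $\delta$ that is at least
$\bar a+\delta$. For the threshold to pass $v^*$, the master must draw and
discard $D$ candidates at threshold $v^*$. At least $D/2=Kq$ of them are
drawn at windows that are not bad. None of these can be the target, which
would not be discarded. The probability of this is at most
$(1-1/K)^{Kq}\leq\delta$. Since $v_{\mathrm{end}}\leq1$, we obtain, for
each $j$ and each stretch,
\begin{equation}
 \E v_{\mathrm{end}}\leq\bar a+3\delta+\Prob(U>\delta^4/2).
 \label{eq:final}
\end{equation}

\emph{The random scale.}
Regard the target's loss as a function of a uniformly random round of the
epoch. Let $F_j$ be its conditional expectation given the partition into
intervals of length $W_j$. These partitions are nested, so the
differences $F_j-F_{j+1}$ are orthogonal, and
\[
 \sum_{j=1}^w\E(F_j-F_{j+1})^2\leq\frac14 .
\]
A score is an unbiased estimate of the window average, with variance at
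most $1/(4w)$. Averaged over $j$, the stretches, and the marks, $U$
therefore has mean at most $1/(4w)+1/(4w)=\delta^5/2$. By Markov's
inequality, the last term of \eqref{eq:final} has average at most
$\delta$.

Combining this with \eqref{eq:threshold}, the regret per symbol in the
epoch is at most $5\delta=o(1)$, uniformly in $X$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ZL} J.~Ziv and A.~Lempel, ``Compression of individual sequences
via variable-rate coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~24,
no.~5, 1978.

\bibitem{FMG} M.~Feder, N.~Merhav, and M.~Gutman, ``Universal prediction
of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~38,
no.~4, 1992.

\bibitem{MF} N.~Merhav and M.~Feder, ``Universal prediction,''
\emph{IEEE Trans. Inf. Theory}, vol.~44, no.~6, 1998.

\bibitem{ZM} J.~Ziv and N.~Merhav, ``On context-tree prediction of
individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~5,
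2007.

\bibitem{Leshem} A.~Leshem, ``Universal individual-sequence prediction
with a primitive-recursive superpredictor,'' arXiv:2607.25712, 2026.

\bibitem{HC} M.~E. Hellman and T.~M. Cover, ``Learning with finite
memory,'' \emph{Ann. Math. Statist.}, vol.~41, no.~3, 1970.

\bibitem{BOS} T.~Berg, O.~Ordentlich, and O.~Shayevitz, ``Statistical
inference with limited memory: A survey,'' arXiv:2312.15225, 2023.

\bibitem{Meron} E.~Meron and M.~Feder, ``Finite-memory universal
prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory},
vol.~50, no.~7, 2004.

\bibitem{Dar} R.~Dar and M.~Feder, ``Finite-memory prediction as well as
the empirical mean,'' arXiv:1102.2836, 2011.

\bibitem{SWXZ} V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou, ``Memory
bounds for the experts problem,'' arXiv:2204.09837, 2022.

\bibitem{PZ} B.~Peng and F.~Zhang, ``Online prediction in sub-linear
space,'' arXiv:2207.07974, 2022.

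\bibitem{PR} B.~Peng and A.~Rubinstein, ``Near optimal memory-regret
tradeoff for online learning,'' arXiv:2303.01673, 2023.

\bibitem{WZZ} D.~P. Woodruff, F.~Zhang, and S.~Zhou, ``Streaming
algorithms for learning with experts: Deterministic versus robust,''
arXiv:2303.01709, 2023.

\bibitem{Raz} R.~Raz, ``Fast learning requires good memory: A time-space
lower bound for parity learning,'' in \emph{Proc. FOCS}, 2016.

\bibitem{GKLR} S.~Garg, P.~K. Kothari, P.~Liu, and R.~Raz,
``Memory-sample lower bounds for learning parity with noise,'' in
\emph{Proc. APPROX/RANDOM}, 2021.

\bibitem{Maurer} U.~M. Maurer, ``Conditionally-perfect secrecy and a
provably-secure randomized cipher,'' \emph{J. Cryptology}, vol.~5, no.~1,
1992.

\bibitem{DM} S.~Dziembowski and U.~Maurer, ``Optimal randomizer
efficiency in the bounded-storage model,'' \emph{J. Cryptology}, vol.~17,
no.~1, 2004.

\bibitem{LR} M.~Luby and C.~Rackoff, ``How to construct pseudorandom
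permutations from pseudorandom functions,'' \emph{SIAM J. Comput.},
vol.~17, no.~2, 1988.

\bibitem{RW} R.~Renner and S.~Wolf, ``Simple and tight bounds for
information reconciliation and privacy amplification,'' in \emph{Proc.
ASIACRYPT}, 2005.

\bibitem{Drucker} A.~Drucker, ``High-confidence predictions under
adversarial uncertainty,'' \emph{ACM Trans. Comput. Theory}, vol.~5,
no.~3, 2013.

\bibitem{QV} M.~Qiao and G.~Valiant, ``A theory of selective
prediction,'' in \emph{Proc. COLT}, 2019.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning,
and Games}. Cambridge University Press, 2006.

\bibitem{FW} M.~Frank and P.~Wolfe, ``An algorithm for quadratic
programming,'' \emph{Naval Res. Logist. Quart.}, vol.~3, 1956.

\bibitem{ACNS} A.~Aamand, J.~Y. Chen, H.~L. Nguyen, and S.~Silwal,
``Improved space bounds for learning with experts,'' arXiv:2303.01453,
2023.

\bibitem{BR} M.~Bellare and J.~Rompel, ``Randomness-efficient oblivious
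sampling,'' in \emph{Proc. FOCS}, 1994.

\end{thebibliography}
\end{document}
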